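\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Block-structured Integer Programming: What Do Large Coefficients Cost when the Objective Is Separable Convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Block-structured IP: Large Coefficients and Convex Objectives}
\institute{}
\maketitle

\begin{abstract}
A 4-block $n$-fold integer program has the constraints $C\ve x^0+D\sum_i\ve x^i=\ve b^0$ and $B\ve x^0+A\ve x^i=\ve b^i$ for $1\le i\le n$, with bounded variables $\ve x^0\in\Z^{t_B}$ and $\ve x^i\in\Z^{t_A}$. Chen, Chen and Zhang proved that if $A$ has corank one and $t_A,t_B$ are fixed, then linear objectives can be optimized in polynomial time, however large the coefficients are. We study whether this extends to separable convex objectives, and whether it can be made fixed-parameter tractable.

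Let $\ind(A)$ be the index, in the lattice generated by the columns of $A$, of the intersection of the lattices generated by its column bases. Let $L$ be the input size. We prove the following.
\begin{itemize}
\item For \emph{every} matrix $A$, separable convex minimization requires $\Omega(\ind(A))$ oracle queries, even with randomization, on instances with $D=0$, $t_B\le 2^{O(t_A)}$ and $L\le 2^{O(t_A)}\log^2(2\|A\|_\infty)$. If $D=0$ or $A$ has corank one, then $\ind(A)\cdot g(t_A+t_B)\cdot\poly(L)$ queries and arithmetic operations suffice, for a computable function $g$.
\item For $A=(1,\Delta)$, $t_B=1$ and $C=D=0$, already $n=\lceil\log_2\Delta\rceil$ forces $\Omega(\Delta)$ queries. This case is NP-hard for succinctly given separable convex piecewise linear objectives.
\item For $A$ of corank one, $t_B=1$ and $C=D=0$, feasibility is W[1]-hard in $t_A$, and the known exponent $O(t_A)$ is optimal under ETH. This answers a question of Chen, Chen and Zhang.
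\end{itemize}
\end{abstract}

\section{Introduction}

A \emph{separable convex integer program} (IP) has the form
\begin{equation}\label{IP}
\min\Big\{f(\ve x)=\sum_{j=1}^N f_j(x_j):\ H\ve x=\ve b,\ \ve l\le\ve x\le\ve u,\ \ve x\in\Z^N\Big\},
\end{equation}
where the data are integral and each $f_j$ is convex. The main tractable classes of linear IP remain tractable for such objectives. This holds for totally unimodular matrices~\cite{HS}, for a fixed number of variables (see, e.g.,~\cite{VGZC}), and for block-structured matrices with small entries~\cite{EHKKLO,HKW}. We examine block-structured matrices with large entries, where the situation turns out to be different.

\smallskip
\noindent\textbf{Block-structured IP.}
In a \emph{4-block $n$-fold IP} the constraint matrix is
\[
H=\begin{pmatrix}C&D&\cdots&D\\ B&A&&\\ \vdots&&\ddots&\\ B&&&A\end{pmatrix},
\]
with $n$ copies of the diagonal block $A\in\Z^{s_A\times t_A}$. The first $t_B$ columns belong to the \emph{global variables}. Setting $B=C=0$ gives $n$-fold IP. Setting $D=0$ gives two-stage stochastic IP, in which $C$ carries the first-stage constraints. We say that $A$ has \emph{corank one} if $\operatorname{rank}(A)=s_A=t_A-1$.

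\smallskip
\noindent\textbf{Related work on large coefficients.}
Chen, Chen and Zhang~\cite{CCZ} asked when the running time can be polynomial in the logarithm of the largest coefficient $\Delta$. They showed that $n$-fold IP is NP-hard for $A=(1,1,\Delta)$, and gave three algorithms for linear objectives. The first is fixed-parameter tractable (FPT) and solves 4-block $n$-fold IP with $A=(1,\dots,1)$. The second solves $n$-fold IP with $A$ of corank one in polynomial time. The third solves 4-block $n$-fold IP with $A$ of corank one in time $(t_A+t_B)^{O(t_A+t_B)}n^{O(t_A)}\poly(\log\Delta)$. They left open whether the third can be made FPT.

Later algorithms allow large entries outside the diagonal blocks and treat the entries of the diagonal blocks as a parameter. Cslovjecsek et al.~\cite{CKLPP} decide two-stage feasibility by guessing residues of the global variables, and Eisenbrand and Rothvoss~\cite{ER} extend this to linear optimization. Ligthart~\cite{Lig} handles separable convex objectives by proving that value functions are convex on residue classes modulo a number $2^{O((\sqrt{s_A}\Delta)^{s_A})}$. Building on that work, Jansen, Ohnesorge and Wambsganz~\cite{JOW} and Kouteck\'y, Lassota and Ligthart~\cite{KLL} obtained FPT algorithms for separable convex 4-block IP. These results allow the diagonal blocks to differ from one another. None of them is polynomial in $\log\Delta$ for $A=(1,\Delta)$.

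\smallskip
\noindent\textbf{Related work on lower bounds.}
Two-stage feasibility needs doubly exponential time under the Exponential Time Hypothesis (ETH)~\cite{JKL}, and it is NP-hard for non-identical blocks of constant size with large entries~\cite{CKLPP}. These bounds use specially constructed matrices and cannot apply to a class in which linear optimization is easy. Brand et al.~\cite{BKLO} separated linear from separable convex optimization for block-structured \emph{mixed}-integer programs, using continuous variables. Query lower bounds exponential in the number of integer variables are known for general, non-separable convex optimization~\cite{BJKM}.

\smallskip
\noindent\textbf{Our contributions.}
We determine the query complexity of separable convex two-stage IP for each individual diagonal block $A$, up to a factor polynomial in the input size $L$, when $t_A$ is fixed and $t_B$ is a sufficiently large constant. The answer is the \emph{basis index}
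\[
\ind(A)=\Big[\,A\Z^{t_A}:\bigcap_{I\text{ a column basis}}A_I\Z^{I}\,\Big].
\]
For a single row, this is the least common multiple of the nonzero entries divided by their greatest common divisor. For corank one, it is the absolute value of the product of the nonzero entries of a primitive kernel vector.
\begin{itemize}
\item For every $A$, there are instances with $D=0$, $t_B\le2^{O(t_A)}$ and $L\le2^{O(t_A)}\log^2(2\|A\|_\infty)$ that require $\ind(A)$ queries, or $\ind(A)/3$ with randomization (Theorem~\ref{thm:main}). No complexity assumption is used.
\item If $D=0$, or if $A$ has corank one and $D$ is arbitrary, then $\ind(A)\cdot 2^{O(k^2\log k)}\poly(L)$ queries and operations suffice, where $k=t_A+t_B$ (Theorem~\ref{thm:alg}).
\item For $A=(1,\Delta)$ and $C=D=0$, a single global variable forces $\Delta$ queries (Theorem~\ref{thm:one}). This case is NP-hard for piecewise linear objectives whose breakpoints are given as arithmetic progressions (Corollary~\ref{cor:np}).
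\item For corank one, feasibility is W[1]-hard in $t_A$ and, under ETH, has no $g(t_A)L^{o(t_A)}$ algorithm, even if $t_B=1$ and $C=D=0$ (Theorem~\ref{thm:w1}).
\end{itemize}
Thus the third algorithm of~\cite{CCZ} cannot be extended to separable convex objectives, and it cannot be made FPT unless $\text{FPT}=\text{W[1]}$. For example, with $A=(\Delta-1,\Delta)$ and a suitable constant $t_B$, linear objectives take time $\poly(L)$, whereas separable convex objectives take $\Delta^2$ queries up to a factor $\poly(L)$.

The main result is the first lower bound. It shows that residue guessing cannot be avoided for any matrix $A$. We construct an objective under which $\ind(A)$ choices of the global variables are tied, and each tie can be broken by changing a single oracle value. The matching algorithm is the method of~\cite{Lig,JOW,KLL}, run on a lattice adapted to $A$.

\section{Preliminaries}

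\noindent\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $(z)_+=\max\{z,0\}$. A solution consists of the global part $\ve x^0$ and the \emph{bricks} $\ve x^1,\dots,\ve x^n$. We write $\ve d'\sqsubseteq\ve d$ if each $d'_j$ lies between $0$ and $d_j$. A \emph{circuit} of $A$ is a nonzero integer kernel vector with inclusion-minimal support whose entries have greatest common divisor $1$. We assume that $A$ is nonzero and has full row rank. Dependent rows only produce conditions on $\ve b$ and equations in $\ve x^0$, and the latter can be moved to $C$.

\smallskip
\noindent\textbf{Input size and oracle.}
The bounds $\ve l\le\ve u$ are finite. In our constructions, a variable with no stated bounds receives bounds too wide to matter. Each $f_j$ is integer valued on $[l_j,u_j]\cap\Z$ and has nonnegative second differences. A \emph{query} returns one value $f_j(z)$. The algorithm is given an integer $F$ that bounds all $|f_j(z)|$, and $L$ is the binary encoding length of $A,B,C,D,\ve b,\ve l,\ve u,F$. To \emph{solve} an instance is to return an optimal solution and its value, or to report infeasibility.

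A family of instances \emph{requires $m$ queries} if, in the worst case over the family, every deterministic algorithm makes at least $m$ queries and every randomized algorithm with success probability $2/3$ makes at least $m/3$.

\smallskip
\noindent\textbf{The basis index.}
Let $A_j$ be the $j$-th column of $A$. For $I\subseteq[t_A]$, let $\Lambda_I$ be the lattice generated by the $A_j$ with $j\in I$. We call $I$ a \emph{basis} if these columns form a basis of $\R^{s_A}$. Put
\[
\Lambda=\Lambda_{[t_A]},\qquad \Lambda_*=\bigcap_{I\text{ basis}}\Lambda_I,\qquad \ind(A)=[\Lambda:\Lambda_*].
\]
The groups $\Lambda/\Lambda_I$ are those of Gomory's group relaxation~\cite{Gom}. Each has order at most $|\det A_I|\le(t_A\|A\|_\infty)^{t_A}$, and $\ind(A)$ is at most the product of their orders.

Suppose that $A$ has corank one and circuit $\ve\theta$. The bases are then the sets $[t_A]\setminus\{h\}$ with $\theta_h\ne0$. Hence for $\ve x\in\Z^{t_A}$,
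\begin{equation}\label{eq:corank}
A\ve x\in\Lambda_*\iff \theta_h\mid x_h\ \text{ for all $h$ with }\theta_h\neq0,
\end{equation}
and $\ind(A)=\prod_{\theta_h\ne0}|\theta_h|$.

\smallskip
\noindent\textbf{Mixed radix representation.}
Let $\Gamma_0\subseteq\dots\subseteq\Gamma_r$ be lattices with $\Gamma_j=\Gamma_{j-1}+\Z\ve v_j$, where $\ve v_j$ has finite order $d_j$ modulo $\Gamma_{j-1}$. By induction on $r$, the sums $\sum_jx_j\ve v_j$ with integers $0\le x_j<d_j$ represent each class of $\Gamma_r/\Gamma_0$ exactly once.

\smallskip
\noindent\textbf{Midpoint convexity.}
A function $\Phi:\Z^d\to\Z$ is \emph{midpoint convex} if $2\Phi(\ve z)\le\Phi(\ve z-\ve e)+\Phi(\ve z+\ve e)$ for all $\ve z,\ve e\in\Z^d$. Such a function agrees with a convex function on each coset of $2d\Z^d$ (\cite[Lemma~1]{KLL}; see also \cite[Lemma~4.2]{JOW}). A convex function can be minimized over the integer points of a ball of radius $\rho\ge2$ with $2^{O(d^2\log(d+1))}\poly(\log\rho)$ arithmetic operations and comparisons of values at these points (\cite{VGZC}; see \cite[Theorem~2.9]{JOW}). Treating the $(2d)^d$ cosets in turn gives the following tool, which is needed only in Section~\ref{sec:alg}.

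\begin{lemma}[\cite{JOW,KLL,VGZC}]\label{lem:tool}
Let $\Phi:\Z^d\to\Z$ be midpoint convex and let $\rho\ge2$. A point of value at most $\min\{\Phi(\ve z):\|\ve z\|_2\le\rho\}$ can be found with $2^{O(d^2\log(d+1))}\poly(\log\rho)$ arithmetic operations and evaluations of $\Phi$ at points of norm $O(d^2\rho)$.
\end{lemma}

\section{Hardness results}

\subsection{The case of separable convex objectives}

Our main theorem applies to every diagonal block.

\begin{theorem}\label{thm:main}
For every $A\in\Z^{s_A\times t_A}$ there is a family of separable convex 4-block $n$-fold IPs with diagonal block $A$ and $D=0$ that requires $\ind(A)$ queries. Its members differ only in the cost function of one global variable, and they satisfy
\[
t_B\le2^{O(t_A)},\qquad n\le2^{O(t_A)}\log(2\|A\|_\infty),\qquad L\le2^{O(t_A)}\log^2(2\|A\|_\infty).
\]
If $A$ has corank one, then $t_B=O(t_A^3)$.
\end{theorem}

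We first prove a version with one global variable, where the construction has a closed form.

\begin{theorem}\label{thm:one}
Suppose that a circuit of $A$ has an entry of absolute value $q\ge2$. Then there is a family of instances with diagonal block $A$, $t_B=1$, $C=D=0$, $n=\lceil\log_2q\rceil$ and $L=\poly(t_A,\log(2\|A\|_\infty))$ that requires $q$ queries. For $A=(1,\Delta)$ with $\Delta\ge2$, one can take $q=\Delta$ and $B=-(\Delta+1)$.
\end{theorem}

Both proofs make the optimal cost a strictly \emph{concave} function of one variable. A standard adversary argument then gives the bound.

\begin{lemma}\label{lem:flat}
Suppose that a variable $\tau$ of~\eqref{IP} takes exactly $m$ values on the feasible set. Suppose also that for each of these values $z$, the minimum of $f$ over the feasible solutions with $\tau=z$ is $-z^2$. Then the objectives $f+\tau^2+\chi(\tau)$, for $\chi:\Z\to\{0,1\}$, are separable convex, and this family requires $m$ queries.
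\end{lemma}
\begin{proof}
The second differences of $z^2$ equal $2$ and those of $\chi$ are at least $-2$, which gives convexity. Use the same bound $F$ for all $\chi$. The optimal value is the minimum of $\chi$ over the $m$ values of $\tau$. It is $1$ for $\chi\equiv1$, and it is $0$ if $\chi$ vanishes only at one such value $z$. These two instances differ in a single oracle value. So a deterministic algorithm must query all $m$ values when $\chi\equiv1$. A randomized algorithm must query each of them with probability at least $1/3$.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:one}.}
Let $\ve\theta$ be a circuit with $|\theta_h|=q$. Since $q\ge2$, it has another nonzero entry $\theta_c$. Negating variables if necessary, we assume $\theta_h=q$ and $\theta_c=-\sigma<0$.

\smallskip
\noindent\textbf{Step 1. Give each brick two states.}
Let $x\in\{0,\dots,q-1\}$ be the global variable. Brick $i$ has the equations $A\ve x^i=(A_h+\sigma A_c)x$. We fix its variables outside the support of $\ve\theta$ to zero and require $0\le x^i_h\le2q-1$. Any two solutions differ by an integer multiple of $\ve\theta$. So there are exactly two, with
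\[
(x^i_h,x^i_c)=(x,\ \sigma x)\qquad\text{and}\qquad(x^i_h,x^i_c)=(x+q,\ \sigma(x-1)).
\]
For $i\in[n]$ and $P=2^i$, define the convex function
\[
g_i(z)=(P-1)z+2P\sum_{l\ge1}(z+1-Pl)_+\qquad(z\in\R).
\]
Give brick $i$ the cost $2\sigma(x^i_h-q)_++\sigma g_i(x^i_c/\sigma)$, which is separable convex and integer valued. Its minimum for given $x$ is $\sigma V_i(x)$, where
\[
V_i(x)=\min\{g_i(x),\ 2x+g_i(x-1)\}.
\]

\noindent\textbf{Step 2. Expand $V_i$.}
Let $\eta_m(x)=(2x-2m+1)_+$ and $j=\lfloor x/P\rfloor$. Since $g_i(x)-g_i(x-1)=2Pj+P-1$, we have
\begin{align*}
V_i(x)&=2x+g_i(x-1)-\eta_{Pj+P/2}(x)\\
&=(P+1)x-(P-1)+\sum_{l=1}^{j}2P(x-Pl)-\eta_{Pj+P/2}(x).
\end{align*}
For $1\le l\le j$ we have $2P(x-Pl)=(P+1)\eta_{Pl}(x)-\eta_{Pl-P/2}(x)$. Also $\eta_m(x)=0$ for $m>x$. Therefore
\begin{equation}\label{eq:expand}
V_i(x)=(2^i+1)x-(2^i-1)+(2^i+1)\sum_{l\ge1}\eta_{2^il}(x)-\sum_{l\ge0}\eta_{2^il+2^{i-1}}(x).
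\end{equation}

\noindent\textbf{Step 3. Choose weights.}
Multiply the cost of brick $i$ by
\[
w_i=1+\sum_{e=1}^{i-1}(2^e+1)w_e=\prod_{e=1}^{i-1}(2^e+2).
\]
Let $1\le m<2^n$, and let $2^{i-1}$ be the largest power of two dividing $m$. By~\eqref{eq:expand}, the coefficient of $\eta_m$ in $\sum_ew_eV_e$ is $\sum_{e<i}(2^e+1)w_e-w_i=-1$. Since $0\le x<2^n$ and $\sum_{m\ge1}\eta_m(x)=x^2$, we obtain
\[
\sum_{i=1}^nw_iV_i(x)=\alpha x-\alpha'-x^2,
\]
where $\alpha=\sum_i(2^i+1)w_i$ and $\alpha'=\sum_i(2^i-1)w_i$. Give $x$ the convex cost $\sigma(\alpha'-\alpha x)+(\sigma-1)x^2$. The minimum total cost for given $x$ is then $-x^2$, so Lemma~\ref{lem:flat} applies. The weights have $O(n^2)$ bits, and the entries of $\ve\theta$ are bounded by minors of $A$. This gives the bound on $L$.\qed

\medskip
The difficulty persists without an oracle. For integers $p\ge1$ and $r$, call
\[
\rho_{p,r}(z)=\sum_{l\ge0}(z-r-lp)_+
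\]
a \emph{ramp}. It is convex and piecewise linear, and it can be evaluated in polynomial time from $p,r,z$ in binary.

\begin{corollary}\label{cor:np}
Problem~\eqref{IP} is NP-hard for $A=(1,\Delta)$, $B=-(\Delta+1)$ and $C=D=0$, where $\Delta$ is part of the input and each $f_j$ is given as an affine function plus a nonnegative integer combination of ramps.
\end{corollary}
\begin{proof}
We reduce from 3-SAT, encoding assignments by residues as in~\cite{SM}. Take a formula with $\nu$ variables and $M$ clauses. Let $p_1,\dots,p_\nu$ be the first $\nu$ primes and let $\Delta$ be their product. An integer $x$ sets variable $j$ to true if and only if $p_j\mid x$. Every assignment arises from some $0\le x<\Delta$.

Let $\chi_e(x)\in\{0,1\}$ indicate that clause $e$ is violated. This function has a period $p\le p_\nu^3$. The second differences $c_r$ of $x^2+\chi_e(x)$ at the points $r$ are nonnegative and $p$-periodic. So for integers $x\ge0$, this function equals an affine function plus $\sum_{r=1}^pc_r\rho_{p,r}(x)$.

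Let $f$ be the objective constructed above for $q=\Delta$ and $\sigma=1$. On the box, its nonlinear terms are nonnegative multiples of $\rho_{\Delta,\Delta}(x^i_1)$ and $\rho_{2^i,2^i-1}(x^i_2)$. Hence $Mf+\sum_e(x^2+\chi_e(x))$ has the required form and can be written down in polynomial time. Its minimum is the least number of violated clauses.\qed
\end{proof}

For Theorem~\ref{thm:main} we must combine all bases of $A$. Each circuit will read one digit of a number $\tau$, and each brick will handle one bit of a digit. The digits interact through cross terms, which we cancel using additional global variables.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Write $t=t_A$. We assume $\ind(A)\ge2$, since one query is needed even if all variables are fixed.

\smallskip
\noindent\textbf{Step 1. Describe the classes of $\Lambda/\Lambda_*$ by digits.}
Consider a pair $(I,h)$, where $I$ is a basis and $h\notin I$. Let $q$ be the order of $A_h$ modulo $\Lambda_I$. Let $\ve\theta$ be the integer kernel vector supported in $I\cup\{h\}$ with $\theta_h=q$. For $j\notin I\cup\{h\}$, let $d_j$ be the order of $A_j$ modulo $\Lambda_{I\cup\{h\}\cup[j-1]}$. Call $\ve x\in\Z^t$ \emph{reduced} for $(I,h)$ if $0\le x_j<d_j$ for all these $j$. This is a box constraint.

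By mixed radix representation, for each $\ve v\in\Lambda$ there is a unique reduced vector $\ve\xi(\ve v)$ with $A\ve\xi(\ve v)=\ve v$ and $0\le\xi_h(\ve v)<q$. The reduced solutions of $A\ve x=\ve v$ are exactly the vectors in $\ve\xi(\ve v)+\Z\ve\theta$.

\smallskip
\noindent\emph{Claim 1. If $\xi_h(\ve v)=\xi_h(\ve v')$ for every pair $(I,h)$, then $\ve v-\ve v'\in\Lambda_*$.}

\smallskip
Fix a basis $I$. We show that $\ve v-\ve v'\in\Lambda_{I\cup[h]}$ for $h=t,t-1,\dots,0$. This is clear for $h=t$, and the passage from $h$ to $h-1$ is immediate if $h\in I$. Otherwise use the pair $(I,h)$ and let $\ve\zeta=\ve\xi(\ve v)-\ve\xi(\ve v')$. Then $\zeta_h=0$ and $A\ve\zeta=\ve v-\ve v'\in\Lambda_{I\cup[h]}$. Suppose that $\zeta_j\ne0$ for some $j>h$ outside $I$, and take the largest such $j$. Then $\zeta_jA_j\in\Lambda_{I\cup[j-1]}$, contradicting $0<|\zeta_j|<d_j$. So $\ve\zeta$ is supported in $I\cup[h-1]$, which completes the induction and proves the claim.

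\smallskip
Pairs with $q=1$ always have $\xi_h=0$, so we discard them. Number the other pairs $k=1,\dots,m$, and write $q_k$ and $\ve\xi^k(\ve v)$ for their data. We have $1\le m\le t2^t$, and $m\le t$ for corank one.

Next choose $\ve\gamma\in\Lambda_*$ outside the span of any $s_A-1$ columns. To see that this is possible, take the columns $\ve v_0,\dots,\ve v_{s_A-1}$ of one basis and consider the vectors $\ind(A)\sum_e\lambda^e\ve v_e\in\Lambda_*$ for positive integers $\lambda$. Each of the at most $2^t$ spans excludes at most $s_A-1$ values of $\lambda$, so some $\lambda\le t2^t$ works.

For the $k$-th pair $(I,h)$, let $\ve\gamma^k\in\Z^t$ be the vector supported on $I$ with $A\ve\gamma^k=\ve\gamma$. All its entries in $I$ are nonzero. Since $q_k\ge2$, we have $A_h\ne\ve0$, so $\theta_c\ne0$ for some $c\in I$. Put $\sigma_k=|\theta_c|$ and $Z_k(\ve x)=\sgn(\gamma^k_c)x_c$, and define
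\[
\big(\ve\theta^k,\ X_k(\ve x)\big)=
\begin{cases}(\ve\theta,\ x_h)&\text{if }\theta_c\gamma^k_c<0,\\
(-\ve\theta,\ q_k-1-x_h)&\text{if }\theta_c\gamma^k_c>0.\end{cases}
\]
In both cases, adding $\ve\theta^k$ to $\ve x$ raises $X_k$ by $q_k$ and lowers $Z_k$ by $\sigma_k$. Adding $\ve\gamma^k$ leaves $X_k$ unchanged and raises $Z_k$ by $|\gamma^k_c|\ge1$.

\smallskip
\noindent\textbf{Step 2. Define the global variables.}
Introduce $\ve z\in\Z^t$ with $0\le z_j<o_j$, where $o_j$ is the order of $A_j$ modulo $\Lambda_*+\Lambda_{[j-1]}$. Then $A\ve z$ represents every class of $\Lambda/\Lambda_*$ exactly once. For each $k\in[m]$, introduce a vector $\ve\xi^k$ that is reduced for the $k$-th pair and satisfies $A\ve\xi^k=A\ve z$ and $0\le\xi^k_h<q_k$. These constraints force $\ve\xi^k=\ve\xi^k(A\ve z)$.

Write $\ve p=(p_1,\dots,p_r)=(\ve z,\ve\xi^1,\dots,\ve\xi^m)$, where $r=t(m+1)$, and put $p_0=1$. The set $S$ of possible vectors $\ve p$ has $\ind(A)$ elements. Let $R=\max\{|p_e|:\ve p\in S,\ 0\le e\le r\}$.

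Let $\beta=\lceil\log_2\max_kq_k\rceil$ and $n=m\beta$. The $k$-th \emph{digit} is $a_k=X_k(\ve\xi^k)$, which lies in $\{0,\dots,q_k-1\}$. Add the global variables
\[
\tau_k=\sum_{l=1}^k2^{\beta(k-l)}a_l,\qquad \omega^{\pm}_{k,e}=2R\tau_k\pm p_e\qquad(k\in[m],\ 0\le e\le r).
\]
The equations of this step form the rows of $C$, and $t_B=O(tm^2)$. Put $\tau=\tau_m$. By Claim~1, $\tau$ maps $S$ injectively into $\{0,\dots,2^n-1\}$.

For $0\le i\le n$, partition $S$ into the possibly empty \emph{cells of level $i$},
\[
S(i,j)=\{\ve p\in S:\lfloor\tau/2^{n-i}\rfloor=j\}\qquad(0\le j<2^i).
\]
Call $\phi:S\to\Z$ \emph{$(i,W)$-affine} if on each cell of level $i$ it equals $\sum_{e=0}^rc_ep_e$, with integers $c_e$ that depend on the cell and satisfy $\sum_e|c_e|\le W$.

\smallskip
\noindent\textbf{Step 3. Construct one brick for each bit of $\tau$.}
Fix $i\in[n]$. Let $k=\lceil i/\beta\rceil$ and $P=2^{k\beta-i+1}$, so that $P$ is even and divides $2^\beta$. Abbreviate $q=q_k$, $\sigma=\sigma_k$ and $a=a_k$. The cell $S(i-1,j)$ is given by $Pj\le\tau_k<P(j+1)$. Define
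\[
\delta_j=2\tau_k-2Pj-P+1\qquad(0\le j<2^{i-1}).
\]
This is an odd integer. It is negative on the cells $S(i,j')$ with $j'\le2j$ and positive on those with $j'\ge2j+1$. Write $Pj=2^\beta Y_j+s_j$ with $0\le s_j<2^\beta$. On $S(i-1,j)$ we have $\tau_k=2^\beta Y_j+a$, and hence $\delta_j=2a-(2s_j+P-1)$. Put
\[
T_j=2qY_j+\min\{2s_j+P-1,\ 2q-1\}.
\]
Then $2qY_j<T_j<2q(Y_j+1)$. When $j$ increases, either $Y_j$ increases, or $Y_j$ stays the same and $s_j$ increases. So $T_j$ is nondecreasing in $j$.

Let $K=2(R+2^n\max_l\sigma_l)$. Brick $i$ has the constraints
\[
A\ve x^i=A\ve z+K\tau\ve\gamma,\quad \ve x^i\text{ reduced for the $k$-th pair},\quad 0\le X_k(\ve x^i)<q(2^n+1).
\]
The equations are the same for all bricks and define $B$. The other conditions are box constraints. For given $\ve p\in S$, the solutions are
\[
\ve x^i=\ve\xi^k+K\tau\ve\gamma^k+y\ve\theta^k\qquad(y=0,1,\dots,2^n).
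\]
With $\kappa=KZ_k(\ve\gamma^k)\ge K$, they satisfy
\[
X_k(\ve x^i)=a+qy,\qquad Z_k(\ve x^i)=\kappa\tau+Z_k(\ve\xi^k)-\sigma y.
\]
By the choice of $K$, we have $|Z_k(\ve x^i)-\kappa\tau|\le\kappa/2$. Thus for $\ve p\in S(i-1,j)$ and every $y$, the number $Z_k(\ve x^i)$ lies in
\[
J_j=\big[\kappa(2^{n-i+1}j-\tfrac12),\ \kappa(2^{n-i+1}(j+1)-\tfrac12)\big].
\]
These intervals are consecutive and have integer endpoints.

Let $g$ be the continuous function with $g(0)=0$ and slope $T_j$ on $J_j$, extended linearly at both ends. Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $2\sigma y$ on $[qy,q(y+1)]$ for $y=0,1,\dots$. Both are convex and take integer values on the integers. The unweighted cost of brick $i$ is the separable convex function
\[
\psi(X_k(\ve x^i))+g(Z_k(\ve x^i)).
\]
Let $G(y)$ be its value at the solution indexed by $y$, and let $V_i(\ve p)=\min_yG(y)$. For $\ve p\in S(i-1,j)$,
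\[
G(y+1)-G(y)=\sigma(2qy+2a-T_j).
\]
This is negative for $y<Y_j$ and positive for $y>Y_j$. Since $0\le Y_j<2^n$, the minimum is attained at $Y_j$ or $Y_j+1$. Consequently, on $S(i-1,j)$,
\begin{equation}\label{eq:kink}
V_i=G(Y_j+1)-\sigma(2qY_j+2a-T_j)_+=G(Y_j+1)-\sigma(\delta_j)_+ .
\end{equation}
For the second equality, the two arguments coincide unless $2s_j+P-1>2q-1$, and in that case both are negative.

On this cell, $G(Y_j+1)$ uses only one linear piece of $\psi$ and one of $g$. It is therefore an affine function of $\ve p$ with integer coefficients. So~\eqref{eq:kink} says that one brick places a concave bend in every cell of level $i-1$, between its two cells of level $i$.

\smallskip
\noindent\textbf{Step 4. Represent $-\tau^2$, one level at a time.}
Call a number \emph{short} if it has $2^{O(t)}\log(2\|A\|_\infty)$ bits. By the bounds in Section~2, the numbers $q_k$, $d_j$, $o_j$, $\ind(A)$ and $2^n$ are short. By Cramer's rule, so are $R$, the $\sigma_k$ and the entries of the $\ve\gamma^k$. Hence all numbers in Steps~2 and~3 are short. This includes the variable bounds and the coefficients of $\delta_j$ and $G(Y_j+1)$ as affine functions of $\ve p$.

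\smallskip
\noindent\emph{Claim 2. There is a short integer $U$, depending only on $A$, with the following property. Let $i\in[n]$, let $W$ be a positive integer, let $\phi$ be $(i,W)$-affine, and put $w=2RW$. Then $\phi-wV_i-E$ is $(i-1,UW)$-affine for some integer valued separable convex function $E$ of the global variables, whose terms are bounded by $UW$ on the box.}

\smallskip
We keep the notation of Step~3. Let $\ell_j=\sum_ec_{j,e}p_e$ be the affine expression for $\phi$ on $S(i,2j+1)$ minus the one on $S(i,2j)$. We use the zero expression for empty cells. Then $\sum_e|c_{j,e}|\le2W$. Define $E=\sum_jE_j$, where
\[
E_j=\sum_{e=0}^r|c_{j,e}|\big(R\delta_j+\sgn(c_{j,e})p_e\big)_+
+\Big(w\sigma-R\sum_{e=0}^r|c_{j,e}|\Big)(\delta_j)_+ .
\]
All multipliers are nonnegative integers. The expression $R\delta_j\pm p_e$ differs from the variable $\omega^\pm_{k,e}$ by a constant, and $\delta_j$ depends only on the variable $\tau_k$. Hence $E$ is separable convex in the global variables.

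On $S$ we have $|R\delta_j|\ge R\ge|p_e|$, and therefore
\[
E_j=\begin{cases}0&\text{if }\delta_j<0,\\ \ell_j+w\sigma\delta_j&\text{if }\delta_j>0.\end{cases}
\]
Now restrict to $S(i-1,j)$. By~\eqref{eq:kink}, on both halves of this cell $\phi-wV_i-E_j$ equals the affine expression for $\phi$ on $S(i,2j)$ minus $wG(Y_j+1)$. Moreover, $E_{j'}$ is zero on the cell for $j'>j$, and equals the affine function $\ell_{j'}+w\sigma\delta_{j'}$ for $j'<j$. So $\phi-wV_i-E$ is affine on the cell. Its coefficients, and the values of the terms of $E$, are bounded by $W$ times a short number. This proves the claim.

\smallskip
Each cell of level $n$ has at most one point, so $-\tau^2$ is $(n,4^n)$-affine. Applying Claim~2 for $i=n,n-1,\dots,1$ gives
\[
-\tau^2=\phi_0+\sum_{i=1}^n\big(E^{(i)}+w_iV_i\big)\qquad\text{on }S,
\]
where $\phi_0$ is affine, each $E^{(i)}$ is separable convex, and each $w_i$ is a positive integer. Give the global variables the cost $\phi_0+\sum_iE^{(i)}$, and multiply the cost of brick $i$ by $w_i$. Since $D=0$, the bricks are minimized independently once $\ve p$ is fixed. The minimum total cost is then $-\tau^2$. As $\tau$ is injective on $S$, Lemma~\ref{lem:flat} gives the bound of $\ind(A)$ queries.

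It remains to bound $L$. All function values are at most $(4U)^n$ times a short number, so $F$ has $2^{O(t)}\log^2(2\|A\|_\infty)$ bits. The rest of the input consists of $2^{O(t)}n$ short numbers, and $n=m\beta\le2^{O(t)}\log(2\|A\|_\infty)$.\qed

\medskip
\noindent\textbf{Remark.}
Only one univariate function is unknown in these families. A comparison of $f(\ve x)$ with $f(\ve x')$ can be simulated by two queries to that function, and the value of a returned solution by one more. So, up to constant factors, the bounds also hold for finding an optimal solution with the comparison oracle used in~\cite{Lig,KLL}.

\subsection{The case of linear objectives}

For linear objectives and corank one, the question left open in~\cite{CCZ} concerns the factor $n^{O(t_A)}$. It is needed already for feasibility.

\begin{theorem}\label{thm:w1}
Feasibility of 4-block $n$-fold IP with $A$ of corank one, $t_B=1$ and $C=D=0$ is W[1]-hard parameterized by $t_A$. Under ETH it cannot be decided in time $g(t_A)L^{o(t_A)}$ for any computable $g$.
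\end{theorem}
\begin{proof}
In $k$-SUM we are given nonempty sets $S_1,\dots,S_k\subseteq\{0,\dots,W\}$ and a target $0\le T\le kW$, and we look for $a_h\in S_h$ with $\sum_ha_h=T$. This problem is W[1]-hard in $k$~\cite{DF,ALW}. Under ETH it has no $g(k)\lambda^{o(k)}$ algorithm, where $\lambda$ is the input length~\cite{PW}.

Let $M=kW+1$, let $q_h=1+h\,k!\,M$ for $h\in[k]$, and let $Q=\prod_hq_h$. A common prime factor of two of the $q_h$ would divide $k!\,M$, which is impossible. So they are pairwise coprime, and each exceeds $kM$. Put $c_h(a)=\lceil aq_h/M\rceil$ and
\[
R_h=\{c_h(a)Q/q_h:a\in S_h\}+q_h\Z.
\]
By the Chinese remainder theorem, an integer lies in all the $R_h$ if and only if it is congruent modulo $Q$ to
\[
x(\ve a)=\sum_{h=1}^kc_h(a_h)Q/q_h\qquad\text{for some }\ve a\in S_1\times\dots\times S_k.
\]
Since $0\le c_h(a)/q_h-a/M<1/(kM)$, we have
\[
\sum_ha_h\le Mx(\ve a)/Q<\sum_ha_h+1\le M.
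\]
In particular $0\le x(\ve a)<Q$. So the $k$-SUM instance is solvable if and only if some integer $x$ with $TQ/M\le x<(T+1)Q/M$ lies in every $R_h$.

Let $x$ be the global variable, restricted to this range. Each brick has variables $r_1,\dots,r_k,y$ and the equations
\[
r_h+q_hy=x\qquad(h\in[k]).
\]
Thus $A$ has corank one and $t_A=k+1$. For each $h$ and each $\rho\in R_h\cap[0,q_h)$, let $\rho'$ be the next larger element of $R_h$, and create a brick with $\rho'\le r_h\le\rho+q_h$. Its other variables get the bounds $\pm4Q^2$, which impose no restriction. This brick is feasible exactly when $x$ is not congruent modulo $q_h$ to an integer strictly between $\rho$ and $\rho'$. Together, the bricks for $h$ express $x\in R_h$.

There are at most $\sum_h|S_h|$ bricks, and the reduction takes polynomial time. Both statements follow.\qed
\end{proof}

\section{A matching algorithm}\label{sec:alg}

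We now show that the factor $\ind(A)$ in Theorem~\ref{thm:main} is the right one.

\begin{theorem}\label{thm:alg}
Suppose that $D=0$ or that $A$ has corank one, and let $k=t_A+t_B$. Then separable convex 4-block $n$-fold IP can be solved with $\ind(A)\cdot2^{O(k^2\log k)}\cdot\poly(L)$ queries and arithmetic operations.
\end{theorem}

The scheme of penalizing, halving and minimizing on each coset is taken from~\cite{Lig,JOW,KLL}. What we add is that the cosets of $t_A\Lambda_*$ suffice.

\begin{proof}
Write $t=t_A$.

\smallskip
\noindent\textbf{Step 1. Remove the box constraints.}
Extend each $f_j$ to $\Z$ so that it grows by $2NF+1$ per unit of distance from $[l_j,u_j]$. The extension is convex, and every integer point outside the box costs more than every integer point inside. It therefore suffices to minimize the extended $f$ over $\mathcal X=\{\ve x\in\Z^N:H\ve x=\ve b\}$. We test by integer linear algebra whether $\mathcal X$ is empty, and assume that it is not.

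Let $\Pi\ve x=\ve x^0$ if $D=0$, and $\Pi\ve x=(\ve x^0,\sum_{i=1}^n\ve x^i)$ otherwise. For $\ve v\in\Pi\mathcal X$ define
\[
\Phi(\ve v)=\min\{f(\ve x):\ve x\in\mathcal X,\ \Pi\ve x=\ve v\}.
\]
This minimum is finite and attained. Put
\[
\mathcal K=\{\ve d\in\Z^N:H\ve d=\ve0\},\qquad \mathcal K'=\{\ve d\in\mathcal K:B\ve d^0\in t\Lambda_*\}.
\]
For $\ve d\in\mathcal K$ we have $B\ve d^0=-A\ve d^1\in\Lambda$. Hence $\Pi\mathcal X$ is a union of at most $[\Lambda:t\Lambda_*]\le t^t\ind(A)$ cosets of $\Pi\mathcal K'$, a lattice of rank at most $k$.

\smallskip
\noindent\textbf{Step 2. Show that $\Phi$ is midpoint convex on each coset.}
Let $\ve v\in\Pi\mathcal X$ and $\ve e\in\mathcal K'$. Let $\ve x$ and $\ve x'$ attain $\Phi(\ve v-\Pi\ve e)$ and $\Phi(\ve v+\Pi\ve e)$, and put $\ve d=\ve x'-\ve x$. Then $\Pi\ve d=2\Pi\ve e$. We construct $\ve c\in\mathcal K$ with $\ve c\sqsubseteq\ve d$ and $\Pi\ve c=\Pi\ve e$. Separable convexity then gives
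\[
2\Phi(\ve v)\le f(\ve x+\ve c)+f(\ve x'-\ve c)\le f(\ve x)+f(\ve x'),
\]
as required. We set $\ve c^0=\ve e^0=\ve d^0/2$ and define the bricks in two cases.

\smallskip
\noindent\emph{The case $D=0$.}
Write $-B\ve e^0=t\ve\lambda$ with $\ve\lambda\in\Lambda_*$, so that $A\ve d^i=2t\ve\lambda$. Fix $i$, and negate columns so that $\ve d^i\ge\ve0$. This changes none of the lattices $\Lambda_I$. The polyhedron $\{\ve y\ge\ve0:A\ve y=\ve\lambda\}$ contains $\ve d^i/(2t)$ and has dimension less than $t$. Its vertices are integral, because $\ve\lambda\in\Lambda_I$ for every basis $I$.

By Carath\'eodory's theorem, $\ve d^i\ge\sum_{j=1}^t\alpha_j\ve y_j$ for vertices $\ve y_j$ and reals $\alpha_j\ge0$ with $\sum_j\alpha_j=2t$. Since $\sum_j\lfloor\alpha_j\rfloor\ge t$, there are integers $0\le\alpha'_j\le\alpha_j$ with sum $t$. Put $\ve c^i=\sum_j\alpha'_j\ve y_j$. Then $\ve c^i\sqsubseteq\ve d^i$ and $A\ve c^i=-B\ve e^0$.

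\smallskip
\noindent\emph{The case $D\ne0$.}
Now $A$ has corank one. Let $\ve\theta$ be its circuit. Since $A\ve e^1\in\Lambda_*$, Eq.~\eqref{eq:corank} gives $\theta_h\mid e^1_h$ whenever $\theta_h\ne0$. Write $\ve d^i=2\ve e^1+y_i\ve\theta$ and $\ve e^i=\ve e^1+z_i\ve\theta$ with integers $y_i,z_i$. From $\Pi\ve d=2\Pi\ve e$ we get $\sum_iy_i=2\sum_iz_i$. So each $y_i/2$ can be rounded up or down to an integer $y'_i$ in such a way that $\sum_iy'_i=\sum_iz_i$.

Put $\ve c^i=\ve e^1+y'_i\ve\theta$. Then $A\ve c^i=-B\ve e^0$ and $\sum_i\ve c^i=\sum_i\ve e^i$. If $\theta_h\ne0$, then $c^i_h/\theta_h$ is half of the integer $d^i_h/\theta_h$, rounded up or down. If $\theta_h=0$, then $c^i_h=d^i_h/2$. Hence $\ve c^i\sqsubseteq\ve d^i$.

\smallskip
In both cases $\Pi\ve c=\Pi\ve e$. The value of the first block row of $H$ depends only on the image under $\Pi$, so $\ve c\in\mathcal K$.

\smallskip
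\noindent\textbf{Step 3. Evaluate $\Phi$.}
Given $\ve v\in\Pi\mathcal X$, compute some $\hat{\ve x}\in\mathcal X$ of polynomial size with $\Pi\hat{\ve x}=\ve v$. The value $f(\hat{\ve x})$ bounds the distance of a minimizer from the box. So the search can be confined to a region whose radius has polynomially many bits.

If $D=0$, each brick is an independent convex problem on a coset of the integer kernel of $A$, and we apply Lemma~\ref{lem:tool} in dimension less than $t$. Otherwise we write $\ve x^i=\hat{\ve x}^i+y_i\ve\theta$ and minimize a separable convex function of $\ve y$ subject to $\sum_iy_i=0$. This system is totally unimodular, so polynomially many operations and queries suffice~\cite{HS}. In both cases we also obtain a minimizer.

\smallskip
\noindent\textbf{Step 4. Minimize over all cosets.}
Since there are at most $2^t$ bases, Hermite normal forms give lattice bases of $\Lambda_*$ and $\Pi\mathcal K'$ in time $2^{O(t)}\poly(L)$. They also give the coset representatives, in the same time per coset. Identify each coset with $\Z^d$, where $d\le k$. The images of feasible solutions then lie in a ball whose radius has $2^{O(t)}\poly(L)$ bits.

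Apply Lemma~\ref{lem:tool} to $\Phi$ on every coset, and keep the best point of $\mathcal X$ found. If it lies in the box, it is optimal. Otherwise the instance is infeasible. Multiplying the number of cosets, the number of evaluations per coset and the cost of Step~3 gives the stated bound.\qed
\end{proof}

\noindent\textbf{Remark.}
The other two tractable cases of~\cite{CCZ} remain FPT in the block dimensions for separable convex objectives. For $A=(1,\dots,1)$ this follows from~\cite[Proposition~9]{KLL}. For $n$-fold IP of corank one we have $B=0$, so $\mathcal K'=\mathcal K$ and the proof above uses a single coset.

\section{Conclusion}

For two-stage programs, and for 4-block programs of corank one, the diagonal block contributes the factor $\ind(A)$ to the query complexity of separable convex minimization. This is tight for every such $A$, up to a factor $g(t_A+t_B)\poly(L)$, provided that $t_B$ is large enough in terms of $t_A$. For linear objectives and corank one, the exponent $O(t_A)$ of~\cite{CCZ} is optimal under ETH.

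Three questions remain. For $t_B=1$ our lower bound is the largest circuit entry, and we do not know the exact query complexity. For $D\ne0$ and corank at least two, Theorem~\ref{thm:alg} does not apply, and the answer may be larger than $\ind(A)$. Finally, our hard objectives have exponentially many linear pieces, so the case of explicitly given separable convex quadratic objectives with $A$ of corank one is not settled here.

\end{document}
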